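# Complexity Classifications for Many-Valued Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karniel and Kaminski attach modal sequent calculi to every finite chain of truth values and every set of truth tables. We determine how the complexity of two of these calculi depends on the tables. We assume that there are finitely many connectives, and that either each is monotone or antitone in each argument, or one of them is minimum or maximum. For regular sequents, whose succedents consist of upper and lower bounds, derivability in the serial logic mv-D is in P, NP-complete or PSPACE-complete. In the minimal logic mv-K it is NP-complete or PSPACE-complete. The case can be computed from the tables. For arbitrary sequents, both problems are either PSPACE-complete or in $\Pi_2^p$.

We also classify derivability of regular sequents from assumptions, in mv-D, mv-T, mv-B and mv-S4. Here the connectives are arbitrary, and the assumptions use a fixed finite set of relations that includes the order and the graphs of the connectives. The problem is in P if these relations have a near-unanimity polymorphism. Otherwise it is EXPTIME-complete for the first three logics and PSPACE-complete for mv-S4.

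## 1 Introduction

Validity in the two-valued modal logic K is PSPACE-complete [19], but it may become easier when the propositional connectives are restricted. Karniel and Kaminski [18] define many-valued counterparts of K and of its usual extensions over an arbitrary *base logic*, that is, a finite chain with connectives given by truth tables. They prove these logics strongly decidable by a search that gives no complexity bound. In this paper we ask which features of the base logic determine the cost of reasoning.

Earlier results concern either two truth values or special families of connectives.

In [16], satisfiability of a single two-valued formula in K and in KD is classified for every set of Boolean connectives. For K the problem is in P, coNP-complete or PSPACE-complete. Important special cases go back to [11, 15]. In [21], two-valued reasoning from global axioms is classified in the same manner. These works, surveyed in [5], rely on Post's list of Boolean clones. With three or more values there are uncountably many clones, and that method is unavailable.

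In [7], finite-valued Łukasiewicz modal logic is shown to be PSPACE-complete. In [1], the classical complexity results are transferred to finite lattice-based algebras, with hardness obtained by interpreting Boolean logic. In [6], the tractable description logic EL is shown to become EXPTIME-complete under a finite Łukasiewicz conjunction with at least three values.

Our first result, Theorem 7, classifies derivability of regular sequents in mv-K and mv-D for any number of truth values. It covers all base logics whose connectives are monotone or antitone in each argument, and hence all reducts of finite residuated chains. It also covers all base logics that contain minimum or maximum, whatever their other connectives. In mv-D, PSPACE-hardness comes from a finite configuration of truth values that we call a *wire*. When there is no wire, every inconsistency has a refutation whose height depends only on the number of truth values.

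Our second result, Theorem 14, concerns derivability from assumptions of a prescribed form, with inequalities between formulas always allowed. It separates the polynomial cases from the hard ones in mv-D, mv-T, mv-B and mv-S4. For the first three logics the separation needs no complexity-theoretic hypothesis, since P ≠ EXPTIME.

The algebraic tools come from constraint satisfaction. Lemma 9 and the gluing argument in Theorem 11 adapt the dismantling method of Larose, Loten and Tardif [20]. Theorem 14 uses the absorption theorem of Barto and Bulín [3]. Polymorphisms were earlier applied to infinite, periodic constraint systems in [10].

Section 2 gives the definitions and states Theorem 7. Its upper bounds are proved in Section 3 and its lower bounds in Section 4. Section 5 treats derivability from assumptions.

We leave open the assumption-free problem for the remaining base logics and for the other extensions of mv-K. For sequents that are not regular, we give only upper bounds in the easy cases.

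## 2 Base logics and their complexity

The truth values are $V=\{1,\dots,n\}$, $n\ge2$, in their natural order. A *base logic* is a finite set of connectives with truth tables on $V$. Constants are treated as constant unary connectives. The base logic is fixed in each decision problem, and formulas are written as strings.

In a Kripke model, the connectives are evaluated at each world by their tables. The values of $\Box\varphi$ and $\Diamond\varphi$ are the minimum and the maximum of the values of $\varphi$ at the successors. At a dead end they are $n$ and $1$, respectively.

A labelled formula $(\varphi,k)$ says that $\varphi$ has value $k$. A sequent $\Gamma\to\Delta$ holds at a world if some member of $\Gamma$ fails there or some member of $\Delta$ holds there. By [18, Sections 2–4], a sequent is derivable from a set of sequents $\Sigma$ if and only if it holds throughout every model in which $\Sigma$ holds throughout. The models are arbitrary for mv-K, serial for mv-D, reflexive for mv-T, symmetric for mv-B and preordered for mv-S4. We use only this semantic description.

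As in [18], put $(\varphi,k)^+=\{(\varphi,j):j\ge k\}$ and $(\varphi,k)^-=\{(\varphi,j):j\le k\}$.

**Definition 1.** A sequent is *regular* if its succedent is a possibly empty union of sets of these two forms. A *bound* is a condition $\varphi\ge k$ with $k>1$, or $\varphi\le k$ with $k<n$.

Apart from trivially valid sequents, falsifying a regular sequent means satisfying a finite set of bounds at one world, and every such set arises in this way. Thus derivability of regular sequents is the same problem as unsatisfiability of finite sets of bounds.

For a string $N$ of modalities, let $N^d$ be the result of interchanging $\Box$ and $\Diamond$. If $\beta$ is $\varphi\ge k$, then $N\beta$ denotes the bound $N\varphi\ge k$. If $\beta$ is $\varphi\le k$, then $N\beta$ denotes $N^d\varphi\le k$. With this convention, $\Box\beta$ says that all successors satisfy $\beta$, and $\Diamond\beta$ says that some successor does.

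**Definition 2.** A base logic is *tonic* if each connective is monotone or antitone in each argument. A *term* is a formula without modalities in which no variable is repeated. A *threshold relation* is a set $\{\bar x:t(\bar x)\ge k\}$ or $\{\bar x:t(\bar x)\le k\}$, where $t$ is a term with its variables listed in any order.

In a tonic base logic, fix for each argument of each connective whether it counts as monotone or antitone. Every subformula occurrence in a bound then has a sign. The whole formula is positive in $\varphi\ge k$ and negative in $\varphi\le k$, and the sign changes in antitone arguments. In a positive coordinate of a threshold relation we call larger values *better*, and in a negative coordinate smaller ones. Making a coordinate better preserves membership in the relation.

A *pair* will mean an ordered pair of distinct truth values. The word "between" includes the endpoints.

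**Definition 3.** A set $P$ of pairs *supports* a pair $(u,v)$ if there are a threshold relation $\rho$ and tuples $\bar u,\bar v$ such that:

- for each $i$, either $u_i=v_i$ or $(u_i,v_i)\in P$;
- $\rho$ contains $(\bar u,u)$, $(\bar u,v)$ and $(\bar v,v)$;
- $\rho$ contains $(\bar v,y)$ for no $y\ne v$ between $u$ and $v$.

A *wire* is a nonempty set of pairs that supports each of its members.

One should read $u$ as "off" and $v$ as "on". The relation $\rho$ forces its last coordinate on when the others are on. A wire can therefore pass a signal along indefinitely.

**Definition 4.** A base logic is *wide* if, for every $r$, there are a threshold relation $\rho$, a tuple $\bar a\notin\rho$, and $r$ coordinates, each of which can be changed on its own to give a tuple in $\rho$.

The following examples illustrate the cases of the theorem.

**Example 5.** Suppose that two threshold relations, with all but two coordinates fixed, exclude from $\{k-1,k\}^2$ only $(k,k)$ and only $(k-1,k-1)$, respectively. Then $\{(k-1,k),(k,k-1)\}$ is a wire.

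For the Łukasiewicz conjunction $x\odot y=\max(1,x+y-n)$ with $n\ge3$, take $k=n$ and the relations $x\odot y\le n-1$ and $x\odot y\ge n-1$.

Suppose next that $\min$ is a connective and that some connective is not monotone. Fixing all but one of its arguments gives a function $f$ with $f(k-1)\ge l>f(k)$ for some $k,l$. The relations $\min(x,y)\le k-1$ and $\min(f(x),f(y))\le l-1$ give a wire. The case of $\max$ is dual. Hence a base logic that contains $\min$ or $\max$ and has no wire is tonic.

**Example 6.** The base logic $\{\min\}$ is wide and has no wire. Indeed, a relation $\min\bar x\ge k$ is a product of sets and supports nothing. A relation $\min\bar x\le k$ can support only a decreasing pair, and needs an increasing pair to do so.

For $n=3$, let $f(3,3)=2$ and $f(x,y)=1$ otherwise. All nested terms are constant, and $\{f\}$ is not wide. It has no wire, for the same reason as $\{\min\}$.

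**Theorem 7.** *Let the base logic be tonic, or let it contain $\min$ or $\max$.*

*(i) Derivability of regular sequents in mv-D is*

- *PSPACE-complete if there is a wire;*
- *NP-complete if there is no wire and the base logic is wide;*
- *in P if there is no wire and the base logic is not wide.*

*(ii) Derivability of regular sequents in mv-K is PSPACE-complete if some connective depends on at least two arguments, and NP-complete otherwise.*

*(iii) Derivability of arbitrary sequents is PSPACE-complete in the PSPACE cases above, in $\Pi_2^p$ in the NP cases, and in coNP in the P case.*

*(iv) The case that applies can be computed from the truth tables.*

For example, in three-valued mv-D, derivability of regular sequents is PSPACE-complete for $\{\odot\}$, NP-complete for $\{\min\}$, and in P for the base logic $\{f\}$ of Example 6. In mv-K all three problems are PSPACE-complete.

## 3 The bounded refutation theorem and the proof of the upper bounds of Theorem 7

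In Lemmas 8 and 9 and Theorem 11 the base logic is tonic.

Let $\mathcal B$ be a finite set of bounds. Call an occurrence of a modality in $\mathcal B$ *universal* if it is a positive $\Box$ or a negative $\Diamond$, and *existential* otherwise. Let $E$ be an alphabet with one letter for each existential occurrence and one extra letter.

A *placement* of a bound assigns a letter to each of its modal occurrences. Existential occurrences receive their own letters, and universal ones receive arbitrary letters. Each subformula occurrence then has an *address*, the word formed by the letters of the modalities above it.

The *skeleton* $\varphi^\circ$ of $\varphi$ is the term obtained by erasing the modalities and making all variable occurrences distinct. We form a finite constraint system $J(\mathcal B)$ with unknowns $p[w]$, where $p$ is a propositional variable and $w\in E^*$. For each bound $\varphi\ge k$ and each of its placements, the system contains
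$$\varphi^\circ(p_1[w_1],\dots,p_\ell[w_\ell])\ge k .$$
Here $p_1,\dots,p_\ell$ are the variable occurrences of $\varphi$ and $w_1,\dots,w_\ell$ are their addresses. Upper bounds are treated in the same way.

**Lemma 8.** *The set $\mathcal B$ is satisfiable in a serial model if and only if $J(\mathcal B)$ has a solution.*

**Proof.** Suppose that $\mathcal B$ holds at a world $\iota(\varepsilon)$ of a serial model. Define $\iota(we)$ recursively as a successor of $\iota(w)$ at which the minimum or maximum defining the occurrence $e$ is attained. For the extra letter, take any successor. Give $p[w]$ the value of $p$ at $\iota(w)$.

Fix a placement. By induction, a positive occurrence with address $w$ has at $\iota(w)$ a value at most that of its skeleton, and a negative occurrence has a value at least that of its skeleton. The step for connectives uses tonicity. The step for a universal modality holds for every successor, and the step for an existential one holds by the choice of $\iota$. Hence all constraints are satisfied.

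Conversely, a solution defines a valuation on the tree $E^*$, with unspecified values chosen arbitrarily. Given a bound, construct a placement from the top down. At each universal occurrence, choose a successor at which its value is attained. The same induction now gives the opposite inequalities. So the constraint for this placement implies the bound at the root. ∎

Put $Q=n(n-1)$.

**Lemma 9.** *If there is no wire, then there are maps $s_0,\dots,s_Q:V^2\to V$, with $s_0(a,b)=a$ and $s_Q(a,b)=b$, that have the following property. Let $\rho$ be a threshold relation, $\bar a,\bar b\in\rho$ and $1\le j\le Q$. Then $\rho$ contains every tuple $\bar c$ with $c_i\in\{s_{j-1}(a_i,b_i),s_j(a_i,b_i)\}$ for all $i$.*

**Proof.** Every nonempty set of pairs fails to support one of its members. We can therefore list all pairs as $e_1,\dots,e_Q$ so that $P_j=\{e_j,\dots,e_Q\}$ does not support $e_j$. Put $P_{Q+1}=\emptyset$. Let $s_j(a,b)$ be the first value $c$, going from $a$ to $b$ in unit steps, such that $c=b$ or $(b,c)\in P_{j+1}$.

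Suppose that $\bar b,\bar c\in\rho$ and that, for all $i$, either $b_i=c_i$ or $(b_i,c_i)\in P_j$. We claim that replacing one $c_i$ by $s_j(c_i,b_i)$ keeps $\bar c$ in $\rho$.

Make the replacement in unit steps. Before each step, the current pair $(b_i,c_i)$ is $e_l$ for some $l\le j$. If the step left $\rho$, then $c_i$ would be better than all other values between $b_i$ and $c_i$, and none of those values would keep $\bar c$ in $\rho$. Also, replacing $b_i$ by $c_i$ would keep $\bar b$ in $\rho$. So $P_j$ would support $e_l$. This is impossible, since $P_j\subseteq P_l$.

After the replacement, the hypothesis of the claim still holds. It can therefore be applied to any set of coordinates, one at a time. Since $s_j(s_{j-1}(a,b),b)=s_j(a,b)$, the lemma follows by induction on $j$. ∎

Every tuple outside a threshold relation can be improved to a maximal tuple $\bar a$ outside it. The relation implies that some coordinate $x_i$ is strictly better than $a_i$. Omitting the coordinates where $a_i$ is already the best value, we obtain a disjunction of literals of the forms $x_i\ge k$ and $x_i\le k$. We call these disjunctions the *clauses* of the relation.

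The relation is the conjunction of its clauses. If the base logic is not wide, all clauses have length bounded by a constant.

**Definition 10.** A *refutation* of a constraint system is a finite rooted tree whose nodes carry clauses of its constraints. Each node other than the root has one designated literal. For every other literal of a node there is exactly one child, and the designated literal of that child contradicts it.

In a solution, all designated literals would be true, by induction from the leaves. The root clause would then be false. So a system with a refutation has no solution.

**Theorem 11** (The bounded refutation theorem). *If a tonic base logic has no wire, then every finite unsolvable system of threshold constraints has a refutation of height at most $Q$.*

**Proof.** We use the sparse incomparability lemma [13, Theorem 5]. It says that every finite unsolvable constraint system over a finite domain receives a homomorphism from a finite unsolvable system whose incidence multigraph has any prescribed lower bound on its girth. A homomorphism here is a map of unknowns that sends constraints to constraints, so it sends refutations to refutations. We may thus assume that the girth exceeds $4Q+3$. Pass to a minimal unsolvable subsystem $J$.

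Fix a constraint $C$ of $J$. Call two unknowns adjacent if they share a constraint. Let $j(x)$ be the minimum of $Q$ and the distance from $x$ to the unknowns of $C$.

Suppose that $j(x)=Q$ for all unknowns $x$ of some constraint $C'$. Choose a solution $a$ of $J\setminus\{C'\}$ and a solution $b$ of $J\setminus\{C\}$, and put
$$c(x)=s_{j(x)}(a(x),b(x)).$$
This assignment agrees with $a$ on $C$ and with $b$ on $C'$. On every other constraint the values of $j$ differ by at most one, so Lemma 9 applies. Then $c$ solves $J$, a contradiction.

Hence every constraint has an unknown at distance less than $Q$ from those of $C$. The incidence graph is connected and has radius at most $2Q+1$. By its girth, it is a tree. Rooted at $C$, it has at most $Q$ further levels of constraints.

By minimality, the subsystem below each unknown is solvable. Working upwards, we prove the following for each constraint $C'\ne C$ with parent unknown $x$.

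> The values of $x$ that extend to a solution of the subtree of $C'$ form an initial or final segment of $V$. If this segment is proper, there is a tree of clauses rooted at $C'$, formed as in Definition 10 but with a designated literal also at the root, and this literal implies that $x$ lies in the segment.

By induction, the feasible values of each child unknown of $C'$ form a nonempty intersection of segments. Give each child unknown its best feasible value. The possible values of $x$ are then those that complete a tuple of $C'$, and they form a segment.

If the segment is proper, give $x$ the best value outside it. The resulting tuple falsifies a clause of $C'$. Each literal of this clause on a child unknown is contradicted by one of the segments found for that unknown. The clause also has a literal on $x$, because the subtree is solvable. That literal implies that $x$ lies in the segment. This proves the statement.

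Finally, the best feasible values of the unknowns of $C$ falsify a clause of $C$, since $J$ is unsolvable. This clause is the root of the required refutation. ∎

**Proof of the upper bounds of Theorem 7.** *Membership in PSPACE.* Introduce a classical variable for each statement $\psi\ge k$ about a subformula. The truth tables, the order of the thresholds and the modal clauses are expressed by polynomially many classical formulas. Assert them under $\Box^i$ for all $i$ up to the modal depth. For mv-D, also assert $\Box^i\Diamond\top$. This reduces derivability of arbitrary sequents to validity in K, which is in PSPACE [19].

*The logic mv-D without a wire.* By Example 5, the base logic is tonic. By Lemma 8 and Theorem 11, $\mathcal B$ is unsatisfiable exactly when $J(\mathcal B)$ has a refutation with at most $(\theta+1)^Q$ nodes, where $\theta$ is the maximal length of a clause. Since $\theta$ is at most the input size, we can guess the tree, with a bound, a placement and a clause at each node. Clauses are checked by evaluating skeletons. This gives membership in NP.

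If the base logic is not wide, $\theta$ is bounded by a constant. There are then polynomially many trees labelled by bounds, clauses and designated literals. For each, we must decide whether placements exist under which the matched literals have equal addresses. This is a system of equations between letters and letter variables, and it can be solved in polynomial time.

*The logic mv-K when each connective depends on at most one argument.* A bound on such a tonic connective is equivalent to a bound on one argument, or to a truth constant. So every bound is equivalent to $N\lambda$, where $\lambda$ is $\top$, $\bot$ or a bound on a variable. A set of such conditions is unsatisfiable exactly when its members without modalities are inconsistent, or when, for some member $\Diamond\alpha$, the set
$$\{\alpha\}\cup\{\gamma:\Box\gamma\text{ is a member}\}$$
is unsatisfiable. Guessing one branch of this recursion gives membership in NP, as in [11, 15].

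*Arbitrary sequents.* To falsify a sequent, guess a value for each formula in its succedent, different from all the values listed for it there. Then test whether these values and the antecedent are jointly satisfiable. This gives the upper bounds in (iii). ∎

## 4 Modal prefixes and the proof of the lower bounds of Theorem 7

We use variables $c_1,\dots,c_n$ as truth constants. To each set of bounds below, we add bounds saying that $c_a$ has value $a$ at every distance up to the modal depth.

The next lemma switches bounds on and off without using any connective. Coding choices by modal prefixes goes back to [11].

**Lemma 12.** *Let $T_j^b$, for $1\le j\le m$ and $b\in\{0,1\}$, be nonempty indexed families of bounds. In polynomial time one can compute numbers $0=D_0<\dots<D_m=D$, and a string $N_\beta$ of length $D$ for each member $\beta$, with the following properties.*

*(a) If a world $w_\varepsilon$ satisfies all $N_\beta\beta$, then there are worlds $w_\sigma$, for $\sigma\in\{0,1\}^{\le m}$, such that $w_{\sigma b}$ is reachable from $w_\sigma$ in exactly $D_{|\sigma|+1}-D_{|\sigma|}$ steps. For $|\sigma|=m$, the world $w_\sigma$ satisfies all families $T_j^{\sigma_j}$.*

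*(b) Each leaf $z$ of the full binary tree of depth $D$ can be assigned $\sigma(z)\in\{0,1\}^m$, with the first $j$ bits depending only on the ancestor of $z$ at depth $D_j$, so that the following holds. If the tree is extended below its leaves to a model in which every $z$ satisfies all $T_j^{\sigma(z)_j}$, then the root satisfies all $N_\beta\beta$.*

**Proof.** The positions from $D_{j-1}+1$ to $D_j$ are indexed by $T_j^0\times T_j^1$. The string $N_\beta$ has $\Diamond$ at the positions whose index contains $\beta$, and $\Box$ elsewhere.

(a) To choose $\sigma_j=b$, pass through block $j$, moving at position $(\beta_0,\beta_1)$ to a witness of the current diamond of $N_{\beta_b}\beta_b$. All other members of the chosen families, and all members of later families, have $\Box$ at that position. Their remaining suffixes therefore stay true.

(b) Say that direction $b$ at position $(\beta_0,\beta_1)$ *selects* $\beta_b$. Put $\sigma(z)_j=1$ exactly when some member of $T_j^1$ is selected at all its positions on the path to $z$. If a member of $T_j^0$ is selected at all its positions, then no member of $T_j^1$ is. So every $\beta$ holds at all leaves whose paths select it at all its positions. This implies $N_\beta\beta$ at the root. ∎

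In mv-K we shall also store bits in dead ends, as is done for variable-free modal logic [8]. Write $\bot$ for the bound $c_1\ge n$ and $\top$ for $c_n\ge n$. The bound
$$\delta_q=\Diamond^q\Box\bot$$
says that a dead end is reachable in exactly $q$ steps. Its negation is the bound $\Box^q\Diamond\top$.

**Proof of NP-hardness.** Let the base logic be tonic and wide. We first show that the witnesses in Definition 4 can be chosen small.

Mark the $r$ coordinates in a witnessing term, and record the changed value of each. The *state* of a subterm consists of its value and the set of values obtained by changing one marked variable in it. There are finitely many states. The state of a compound term is determined by the states of its arguments, and the state of the whole term determines whether it is a witness.

Since arities are bounded, a witness with enough marks has two nested subterms with the same state, the outer one having more marks. Repeating the context between them gives witnesses of size $O(r)$ with at least $r$ marks.

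Now take a CNF in $x_1,\dots,x_m$ with clauses numbered $1,\dots,r$, among them all $x_j\vee\neg x_j$. Take a witness $\rho,\bar a$ with $r$ marked coordinates. Substitute variables $y_1,\dots,y_r$ in these coordinates and the constants $c_{a_i}$ in the others. Call the resulting bound $\gamma$.

For each clause $q$ having a literal satisfied by $x_j=b$, put in $T_j^b$ the bound saying that $y_q$ is no better than $a_q$. Consider $\Box^D\gamma$ together with all $N_\beta\beta$.

If $\sigma$ satisfies the CNF, then $\gamma$ would fail at $w_\sigma$, so the bounds are unsatisfiable. If the CNF is unsatisfiable, use Lemma 12(b), adding loops at the leaves. At $z$, give $y_q$ the value $a_q$ if $\sigma(z)$ satisfies clause $q$, and the changed value otherwise. At least one coordinate is changed, and every change is an improvement, so $\gamma$ holds. This proves NP-hardness in (i).

For (ii), no connective is needed. Take $\gamma=\Diamond\Box^r\bot$, which implies $\delta_1\vee\dots\vee\delta_r$, and replace the bound on $y_q$ by the negation of $\delta_q$. In the model, use no loops. Instead, attach to $z$ a path of length $q$ ending in a dead end, where $q$ is a clause falsified by $\sigma(z)$. ∎

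**Proof of PSPACE-hardness.** Take a prenex quantified Boolean formula in $x_1,\dots,x_m$, with a CNF matrix containing all clauses $x_j\vee\neg x_j$.

We describe a directed graph that acts on assignments $\sigma\in\{0,1\}^m$. A *test* edge can be crossed when a specified bit has a specified value. An edge *reset $j$* replaces $\sigma_j,\dots,\sigma_m$ by arbitrary values. A run begins at the start vertex with any assignment, and the graph implements the following program.

1. Test that all universal variables are $0$.
2. For each clause in turn, test one of its literals.
3. Either test that all universal variables are $1$ and accept, or choose a universal $x_j$. In the second case, test that $x_j=0$ and that all later universal variables are $1$. Then reset $j$, test that $x_j=1$ and that all later universal variables are $0$, and return to step 2.

The graph has polynomial size. An accepting run lists satisfying assignments whose universal parts go through all possibilities in lexicographic order. An existential variable changes only when an earlier universal variable does. So the run defines a winning strategy. Conversely, a winning strategy yields such a run. Hence the graph accepts exactly when the formula is true.

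We shall represent each vertex $q$ by a property "carries $q$" of worlds at depth $D$. To an edge $q\to q'$ and a number $h$ we shall attach a fixed number of bounds, implying:

> (∗) if some world reachable in exactly $h$ steps carries $q$, then every such world carries $q'$.

For a test $x_j=b$, take $h=0$ and put these bounds in $T_j^b$. Apply Lemma 12 and assert all $N_\beta\beta$. For an edge reset $j$, take $h=D-D_{j-1}$ and assert its bounds under $\Box^{D_{j-1}}$. Finally, assert that all worlds at depth $D$ carry the start vertex and that none carries the accepting vertex.

Suppose these bounds hold. By Lemma 12(a) and induction on runs, $w_\sigma$ carries $q$ whenever $(q,\sigma)$ is reachable. So the graph does not accept.

Conversely, if the graph does not accept, take the tree of Lemma 12(b). Let a leaf $z$ carry $q$ exactly when $(q,\sigma(z))$ is reachable. Then (∗) holds for each test at the leaves that pass it, and for reset $j$ at all nodes of depth $D_{j-1}$. It remains to define the bounds for (∗), and to check that in this model they hold wherever (∗) does.

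*The logic mv-D with a wire $P$.* For each vertex $q$ and each $e=(u,v)\in P$, take a variable $p_{q,e}$. Assert that at depth $D$ it lies between $u$ and $v$. A world carries $q$ if every $p_{q,e}$ has its value $v$ there. For the accepting vertex, we assert that every $p_{q,e}$ has its value $u$.

For each $e=(u,v)\in P$, take $\rho,\bar u,\bar v$ from Definition 3. Form a bound by substituting in $\rho$ as follows, where $e_i=(u_i,v_i)$.

| Coordinate | Increasing pair | Decreasing pair | Equal values |
|---|---|---|---|
| $i$ | $\Diamond^hp_{q,e_i}$ | $\Box^hp_{q,e_i}$ | $c_{u_i}$ |
| last | $\Box^hp_{q',e}$ | $\Diamond^hp_{q',e}$ | |

If some world at distance $h$ carries $q$, the first row evaluates to $\bar v$. The last coordinate lies between $u$ and $v$, so it equals $v$. Hence $p_{q',e}=v$ at every world at distance $h$. This proves (∗).

In the tree model, add loops at the leaves, and let $p_{q,e}=u$ at the leaves that do not carry $q$. Wherever (∗) holds, the substituted tuple is $(\bar u,u)$, $(\bar u,v)$ or $(\bar v,v)$. All three belong to $\rho$. Tonicity was not used in this case.

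*The logic mv-K with a connective depending on two arguments.* By hypothesis, we may take this connective $f$ to be tonic. Its nontrivial relations $f\ge k$ are nested. If each depended on only one coordinate, it would be the same coordinate for all of them. So one of them, $\rho$, depends on at least two coordinates.

The values of $Nc_a$ and $N^dc_{n+1-a}$ always sum to $n+1$. We shall substitute only formulas of this form, so we may reverse the order in each negative coordinate and regard any threshold relation as upward closed.

We claim that some threshold relation, with all but two coordinates fixed, satisfies
$$(e,1)\notin\rho,\qquad (n,1)\in\rho,\qquad (e,n)\in\rho \tag{1}$$
for some value $e$.

Suppose first that a maximal tuple $\bar a\notin\rho$ has two coordinates below $n$, say $a_1$ and $a_2$. Fix the other coordinates as in $\bar a$. If $(n,1)\in\rho$, take $e=a_1$. The case $(1,n)\in\rho$ is symmetric. Otherwise $\rho\cap\{1,n\}^2=\{(n,n)\}$.

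If there is no such $\bar a$, then $\rho$ is a product of final segments, at least two of them proper. Fixing the other coordinates at $n$ again gives $\rho\cap\{1,n\}^2=\{(n,n)\}$. In both remaining cases, the complement of $\rho$, with its coordinates reversed, satisfies (1) with $e=1$. This proves the claim.

Number the vertices by positive integers, and let "carries $q$" mean $\delta_q$. Attach to $q\to q'$ the bound
$$\rho\big(\Box^h\Diamond^{q'}\Box c_e,\ \Box^{h+q}\Diamond c_n\big).$$
If some world at distance $h$ carries $q$, the second argument is $1$. By (1), the first argument then exceeds $e$, which means that $\Box^h\delta_{q'}$ holds. This proves (∗).

In the tree model, attach to every leaf an infinite path. For each $q$ that the leaf should carry, also attach a separate path of length $q$ ending in a dead end. Wherever (∗) holds, the two arguments take the values $(n,1)$, $(e,n)$ or $(n,n)$. All three belong to $\rho$. ∎

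**Proof of part (iv).** Whether $P$ supports $(u,v)$ depends on the values of one term at the tuples listed in Definition 3, and there are at most $n+2$ of these. The possible vectors of such values are computed by closing under the connectives, while recording whether the last variable has been used. So the existence of a wire is decidable.

The states in the NP-hardness proof form a finite tree automaton that recognizes the marked witnesses. The base logic is wide exactly when this automaton has a loop that contains a mark and can be completed to an accepted tree. This is decidable as well. ∎

## 5 Derivability from assumptions in extensions of mv-K

In this section the connectives are arbitrary. Sequents can impose any relation $\rho\subseteq V^\ell$ on the values of formulas. We write $\rho(\varphi_1,\dots,\varphi_\ell)$ for the set of sequents
$$(\varphi_1,k_1),\dots,(\varphi_\ell,k_\ell)\to\qquad\text{with }(k_1,\dots,k_\ell)\notin\rho .$$

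**Definition 13.** A *template* $\mathcal T$ is a finite set of relations on $V$ that contains $\le$ and the graph of each connective. A *$\mathcal T$-assumption* is a set $\rho(\varphi_1,\dots,\varphi_\ell)$ with $\rho\in\mathcal T$. A *polymorphism* of $\mathcal T$ is an operation on $V$ that preserves its relations when applied coordinatewise. An operation of arity at least three is a *near-unanimity* operation if it returns $x$ whenever all but at most one of its arguments equal $x$.

For example, the median is a near-unanimity operation. It preserves all relations $f(x)\le g(y)$ in which each of $f,g$ is monotone or antitone.

**Theorem 14.** *Fix a template $\mathcal T$ and one of the logics mv-D, mv-T, mv-B and mv-S4. Consider derivability of a regular sequent from finitely many $\mathcal T$-assumptions.*

*(i) If $\mathcal T$ has a near-unanimity polymorphism, the problem is in P.*

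*(ii) Otherwise it is EXPTIME-complete for mv-D, mv-T and mv-B, and PSPACE-complete for mv-S4.*

**Proof of the upper bounds.** We use elimination of types [22]. Let $\Phi$ be the set of subformulas of the input, enlarged if necessary to contain a modal formula. For maps $t,t':\Phi\to V$, write $t\leadsto t'$ if
$$t(\Box\psi)\le t'(\psi)\quad\text{and}\quad t'(\psi)\le t(\Diamond\psi)$$
for all $\Box\psi\in\Phi$ and all $\Diamond\psi\in\Phi$, respectively. For mv-B, also require these inequalities with $t$ and $t'$ interchanged. For mv-S4, also require $t(\Box\psi)\le t'(\Box\psi)$ and $t'(\Diamond\psi)\le t(\Diamond\psi)$.

Let $W_0$ consist of the maps that respect the truth tables and the assumptions, and that satisfy $t\leadsto t$ in the reflexive cases. Let $W_{i+1}$ consist of those $t\in W_i$ such that, for every $\mu\in\Phi$ of the form $\Box\psi$ or $\Diamond\psi$, some $t'\in W_i$ has $t\leadsto t'$ and $t'(\psi)=t(\mu)$.

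Every map realized in a serial model of the logic and the assumptions survives all steps. Conversely, the limit, if nonempty, is such a model under $\leadsto$, and by induction each $\psi\in\Phi$ has value $t(\psi)$ at $t$. So the sequent has a serial countermodel exactly when some surviving map falsifies it. For mv-B, the only other point-generated countermodel is a single dead end. This is checked in $W_0$, with all boxes set to $n$ and all diamonds to $1$.

The procedure runs in exponential time. For mv-S4, the classical translation of Section 3, with the assumptions and definitions placed under one box, gives membership in PSPACE [19].

Now let $g$ be a near-unanimity polymorphism of arity $r$. It preserves $\le$ and all intervals, and by induction it preserves each $W_i$. We use two known facts:

- A relation preserved by $g$ is determined by its projections onto at most $r-1$ coordinates [2].
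- Constraint systems over a fixed finite set of relations preserved by $g$ are solvable in polynomial time [17].

Store $W_i$ by these projections. Whether a partial map extends to a member of $W_{i+1}$ is then a constraint problem with $O(|\Phi|^2)$ unknowns, whose relations have bounded arity and are preserved by $g$. So each step takes polynomial time. Each proper step removes a tuple from some projection, so there are polynomially many steps. The final tests only add interval constraints. ∎

For the lower bounds, let $\mathcal C$ be the set of idempotent polymorphisms of $\mathcal T$, those with $g(x,\dots,x)=x$. They are monotone, so every interval is closed under them. A set $B$ closed under $\mathcal C$ is *absorbing* if some $g\in\mathcal C$ returns a value in $B$ whenever all but at most one of its arguments lie in $B$.

We use the following theorem of Barto and Bulín [3, Theorem 1.1], with the chain defined as in [4, Definition 5]. It applies because $\mathcal T$ is finite.

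> A set $B$ closed under $\mathcal C$ is absorbing if there are ternary $d_0,\dots,d_m\in\mathcal C$ with $d_0(x,y,z)=x$, $d_m(x,y,z)=z$, $d_i(x,y,y)=d_{i+1}(x,x,y)$ and $d_i(B,V,B)\subseteq B$.

**Lemma 15.** *Suppose that $\mathcal T$ has no near-unanimity polymorphism. After possibly reversing the order of $V$, there are values $u<v$ and $k>1$, and a ternary relation $S$ definable from $\mathcal T$ and singletons by conjunction and existential quantification, such that:*

*(a) if $S(a,b,c)$, $a\ge v$ and $c\ge k$, then $b\ge v$;*

*(b) $S$ contains every tuple of $\{u,v\}^2\times\{1,k\}$ except $(v,u,k)$.*

**Proof.** Finitely many absorbing sets have a common absorbing operation [4, Section 2.1]. If all initial and final segments were absorbing, that operation would be a near-unanimity operation. So, up to reversal, some $B=\{k,\dots,n\}$ with $k>1$ is not absorbing. Let $\mathcal D$ be the set of ternary $d\in\mathcal C$ with $d(B,V,B)\subseteq B$.

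We claim that there is a set $\{u,v\}$ closed under $\mathcal C$, with $u<v$, for which no $d\in\mathcal D$ satisfies
$$d(v,v,u)=v\quad\text{and}\quad d(v,u,u)=u. \tag{2}$$
Suppose not. Reversing the arguments of $d$ shows that (2) can then also be achieved with $u$ and $v$ interchanged.

Order the binary members of $\mathcal C$ by putting $s\sqsubseteq t$ if $s(a,b)$ lies between $a$ and $t(a,b)$ for all $a,b$. The projections $\pi_1$ and $\pi_2$ are the least and greatest elements. The operations of $\mathcal C$, applied pointwise, preserve this order.

Let $s\ne\pi_2$, and let $t$ cover $s$. The interval $\{s,t\}$ is closed under $\mathcal C$. Evaluation at a point where $s$ and $t$ differ identifies it with a two-element closed subset of $V$. So some $d\in\mathcal D$ has $d(s,s,t)=s$ and $d(s,t,t)=t$. Put
$$d'(x,y,z)=d\big(s(x,z),\,s(y,z),\,t(x,z)\big).$$
Then $d'\in\mathcal D$ and $d'(x,x,z)=s(x,z)$. The binary operation $d'(x,z,z)$ is $d(s,\pi_2,t)\sqsupseteq t$, so it lies strictly above $s$.

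Starting from $\pi_1$ and repeating this step, we reach $\pi_2$. This produces a chain as in the theorem of Barto and Bulín, so $B$ is absorbing. The contradiction proves the claim.

Now put
$$S_0=\{(d(v,v,u),\,d(v,u,u),\,d(k,1,k)) : d\in\mathcal C\text{ ternary}\}.$$
This relation is preserved by $\mathcal C$. By [14], it is therefore definable from $\mathcal T$ and singletons by conjunction and existential quantification. It contains $(v,v,k)$, $(v,u,1)$ and $(u,u,k)$. If $d(k,1,k)\ge k$, then $d\in\mathcal D$ by monotonicity. So $S_0$ contains no $(v,u,c)$ with $c\ge k$. The required relation $S(a,b,c)$ is
$$\exists a'b'c'\,\big(S_0(a',b',c')\wedge a\le a'\wedge b'\le b\wedge c\le c'\big).\qquad∎$$

A *stack graph* is a finite directed graph with start and final vertices, together with a number $H\ge1$ in unary. It acts on a stack of bits. Each edge pushes a specified bit, pops a bit, or tests that the bit $j$ places below the top exists and equals $b$, where $0\le j<H$. The graph *accepts* if it can go from start to final, beginning and ending with the empty stack. Similar pushdown systems with stack inspection are studied in [12].

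**Lemma 16.** *Acceptance for stack graphs is EXPTIME-hard. It is PSPACE-hard when the height of the stack is limited to $H$.*

**Proof.** Fix an alternating polynomial-space machine in which every nonhalting configuration has two successors. Code its configurations by words of length $\ell$, so that each bit of either successor depends on boundedly many bits at known positions.

The graph implements a recursive procedure that starts with a configuration on top of the stack. The procedure returns at an accepting configuration and blocks at a rejecting one. At an existential configuration it calls itself on one successor, and at a universal one on both in turn.

A call pushes a return address of constant length, and then pushes the successor bit by bit, using tests. A return pops $\ell$ bits, then reads and pops the address. The main program makes one call on the initial configuration.

The graph has polynomial size, and its tests look $O(\ell)$ places deep. The procedure can return exactly on the accepted configurations. If the machine runs in polynomial time, the stack has polynomial height. Both claims follow, because alternating polynomial space is EXPTIME and alternating polynomial time is PSPACE [9]. ∎

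**Proof of the lower bounds of Theorem 14.** Reversing the order of $V$ only interchanges $\Box$ and $\Diamond$, so we may use Lemma 15 as stated.

The assumptions $c_a\le\Box c_a$ and $\Diamond c_a\le c_a$, together with $(c_a,a)$ at the root, make $c_a$ constant in the generated submodel. We can therefore express $S(\varphi,\psi,\chi)$ by $\mathcal T$-assumptions, using fresh variables for the existential quantifiers.

Take a stack graph. For mv-D, mv-T and mv-B, the index $i$ below ranges over the integers modulo $2H+1$. For mv-S4, the stack height is limited to $H$, the index ranges over $0,\dots,H$, and assumptions with an index out of range are omitted.

For all $i$, all bits $b$, all $0\le j<H$ and all vertices $q$, assume
$$g_i\le\Diamond m_{i+1,b},\quad m_{i,b}\le g_i,\quad g_i\le h_i,\quad m_{i,b}\le\Box^jz_{i,b,j},\quad p_{q,i}\le\Box r_{q,i}. \tag{3}$$
For each edge $q\to q'$ and each $i$, add the following.

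| Edge | Assumption |
|---|---|
| push $b$ | $S(r_{q,i},\ p_{q',i+1},\ z_{i+1,b,0})$ |
| pop | $S(\Diamond p_{q,i},\ p_{q',i-1},\ h_{i-1})$ |
| test $(j,b)$ | $S(p_{q,i},\ p_{q',i},\ z_{i-j,b,j})$ |

Let $\Gamma$ consist of all $(c_a,a)$, together with $(g_0,k)$, $(p_{\mathrm{start},0},v)$ and $(p_{\mathrm{final},0},u)$. We show that $\Gamma\to$ is derivable from these assumptions exactly when the graph accepts.

Suppose that $\Gamma$ holds at a world $\iota(\varepsilon)$ of a model of the assumptions. By (3), we can recursively choose a successor $\iota(wb)$ of $\iota(w)$ at which $m_{|wb|,b}\ge k$. By Lemma 15(a) and induction on runs, $p_{q,|w|}\ge v$ at $\iota(w)$ whenever $(q,w)$ is reachable. Since $p_{\mathrm{final},0}=u$ at the root, the graph does not accept.

Conversely, suppose that the graph does not accept. We build a model in which $p$ and $r$ are on (value $v$) or off (value $u$), while $g,h,m,z$ are on (value $k$) or off (value $1$). By Lemma 15(b), an instance of $S$ can be satisfied if its second argument is on wherever its other two arguments are.

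*The logics mv-D, mv-T and mv-B.* Take the tree $\{0,1\}^*$ with the reflexive and symmetric closure of its edges. At a world $w$:

- $g_i$ and $h_i$ are on if $|w|\equiv i$, and $m_{i,b}$ is on if, in addition, $w$ ends in $b$;
- $z_{i,b,j}$ is on if $m_{i,b}$ is on within distance $j$;
- $p_{q,i}$ is on if $|w|\equiv i$ and $(q,w)$ is reachable;
- $r_{q,i}$ is on if $p_{q,i}$ is on within distance $1$.

Otherwise the variables are off. Then (3) holds. A world, its parent and its children have three different residues, which verifies the push and pop assumptions. A world within distance $j<H$ of $w$ whose length is congruent to $|w|-j$ must be the prefix of $w$ of that length. This verifies the test assumptions.

*The logic mv-S4.* Take the words of length at most $H$ under the prefix order. At a world $w$:

- $g_i$ is on if $|w|=i$, and $m_{i,b}$ is on if, in addition, $w$ ends in $b$;
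- $h_i$ is on if $|w|\ge i$;
- $z_{i,b,j}$ is on if $w$ has an $i$-th letter and that letter is $b$;
- $p_{q,i}$ and $r_{q,i}$ are on if $w$ has a prefix $w'$ of length $i$ with $(q,w')$ reachable.

Otherwise the variables are off. The assumptions (3), and those for pushes and tests, follow directly. For a pop, suppose that $|w|\ge i-1$ and that $p_{q,i}$ is on at an extension of $w$. The two words have the same prefix of length $i-1$, so $p_{q',i-1}$ is on at $w$.

In both models $\Gamma$ holds at the empty word. Lemma 16 completes the proof. ∎
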